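# How Many Preferences Is a Label Worth? Minimax Budget Allocation with Adaptive Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** An annotator can report the true outcome of an item at price $\rho$, or say which of two candidate outputs is closer to it at price 1. Existing allocation theory fixes the two candidates in advance. We let the analyst choose them and ask repeatedly, and we characterize the minimax variance over all adaptive strategies and all distributions with a given covariance $\Sigma$. Its square root lies between $\mathcal K$ and $\min\{1.3\,\mathcal K,\ \mathcal K+126\|\Sigma\|^{1/2}\}$, where $\mathcal K$ is an explicit infimal convolution of Frobenius and nuclear norms. The upper bound is achieved by soft-thresholding the spectrum of $\Sigma^{1/2}$. It needs only finite variance, allows covariates, and does not require $\Sigma$ to be known. We also find the worst-case exchange rate between the two kinds of feedback: a $d$-dimensional label is worth $\frac\pi2d+O(1)$ preferences, and a scalar label is worth between $2$ and $21/8$. The main tool is an exactly unbiased estimator of a vector from comparisons, built on a ballot identity.

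## 1 Introduction

Human supervision of AI systems comes at two very different prices. Writing down the correct output is slow, while choosing the better of two proposals is quick. Dong, Hou, Wu and Zhang (2026) made this trade-off a statistical design problem. In their model a preference tells which of two AI-generated pseudo-outcomes is closer to the true outcome, and a label costs $\rho$ times as much. Their method, PCAL, optimizes the probabilities of buying each. They show that labels cannot be dispensed with, and that preferences help once $\rho$ exceeds a ratio of information gains.

Both conclusions concern a single, fixed comparison per item. But candidates are free to generate, so the analyst can also decide which pair to show, and whether to show another after hearing the answer. The cost of the comparison actually offered may then be a poor guide to the value of preference feedback. We therefore ask:

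> *When the comparisons are part of the design, what accuracy can a budget buy, and how many preferences is one label worth?*

The answer is governed by the residual covariance $\Sigma$. Labels alone are optimal when $\rho$ is below $\pi/2$ times the effective rank of $\Sigma$. Labels no longer improve our bounds when $\rho$ is above $\pi/2$ times the rank. In between, preferences should be spent on the large eigenvalues and labels on the remainder. Our contributions are the following.

- **A lower bound for all adaptive strategies**, including those that mix the two kinds of feedback and return to earlier items (Theorem 4.1).
- **A distribution-free method that matches it.** The standard error is always within 30% of the bound, and also within an additive term that depends neither on the price nor on the dimension (Theorem 4.2).
- **The exchange rate, up to an additive constant.** The number $\rho_d$ of preferences needed to replace a $d$-dimensional label, for every finite-variance distribution, satisfies $\frac\pi2d\le\rho_d\le\frac\pi2(d+200)$ (Theorem 4.3).
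- **A comparison on a fixed pool.** For scalar outcomes and $\rho\ge3.8$, every PCAL design with labeling probabilities at most $6/7$ is matched in both cost and variance by a design with no labels (Theorem 4.4).

### 1.1 Related Work

Three lines of research are relevant. The first is budgeted inference with machine predictions (Angelopoulos et al., 2023; Zrnic and Candès, 2024; Kluger and Bates, 2026), including inference from preferences (Dong et al., 2026; Frauen et al., 2026). These works choose sampling probabilities for prescribed measurements. We choose the measurements too.

The second is mean estimation from one bit per sample. Kipnis and Duchi (2022) obtained the factor $\pi/2$ for a scalar Gaussian location model. Distribution-free results give rates (Feldman, 2017; Abdalla and Chen, 2026; Lau and Scarlett, 2026), and the last of these shows that finite variance forces a logarithmic loss. With a variable number of comparisons per item, we remove that loss and recover the Gaussian constant for every distribution as the dimension grows. Our lower bound follows the Fisher information approach of Kipnis and Duchi and of Barnes et al. (2020). An inequality of Hargé (2004) lets us handle repeated questions and labels.

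The third is the recovery of a vector from signs or comparisons (Knudson et al., 2016; Massimino and Davenport, 2021; see Ge et al., 2026, for distributions on the sphere). We borrow subtractive dithering (Schuchman, 1964), random coordinate sampling (Konečný and Richtárik, 2018), and signs in a random orthonormal basis. The last device gives the constant $\pi/2$ in DRIVE (Vargaftik et al., 2021), whose encoder sees the vector and also sends a real-valued scale. Comparisons provide no such scale. Our substitute uses the path counting of Girshick et al. (1946) and is related to linear Bernoulli factories (Nacu and Peres, 2005; Huber, 2016), but needs no upper bound on the parameter.

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. For a positive semidefinite $\Sigma$, the vector $s=s(\Sigma)$ lists the square roots $s_1\ge s_2\ge\cdots$ of its eigenvalues. We put $c_0=\sqrt{\pi/2}$, $x_+=\max\{x,0\}$ and $\infty\cdot0=0$. The operator $\mathbb E_X$ integrates over a fresh covariate. Constants $C(\cdot)$ depend only on their arguments.

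### 1.3 Organization

Section 2 sets up the problem, Section 3 gives the method, and Section 4 states the main theorems. Section 5 evaluates the bounds in two examples, and Section 6 discusses their limits. Proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Data Setup

The items $(X_i,Y_i)$, $i\ge1$, are i.i.d. from a law $P$ on $\mathbb R^p\times\mathbb R^d$. The covariate $X_i$ is free and includes any AI-generated pseudo-outcomes. Two actions are available on item $i$:

1. A **label** reveals $Y_i$ and costs $\rho\in[1,\infty]$.
2. A **preference** reveals $\mathbf 1\{\|w_1-Y_i\|\le\|w_2-Y_i\|\}$, for candidates $w_1,w_2\in\mathbb R^d$ chosen by the analyst, and costs 1.

The target is $\theta(P)=\mathbb E\,\psi(X,Y)\in\mathbb R^k$ for a known function $\psi$.

**Assumption 2.1.** Either (a) $\psi(x,y)=\psi_0(x)+A(x)y$, or (b) $d=1$ and $\psi(x,y)=\psi_0(x)+A(x)g(x,y)$ with $g$ real-valued and monotone in $y$.

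This holds throughout. It covers means, regression coefficients with vector outcomes, and values of a distribution function. Every hyperplane is the bisector of some pair of candidates. Hence one preference answers any *halfspace question* "is $\langle e,\psi(X_i,Y_i)\rangle>t$?".

Since the pool is unlimited and covariates are free, we treat the law $P_X$ as known. Section 4.3 considers a fixed pool. Write
$$m(x)=\mathbb E[\psi\mid X=x],\qquad \Sigma(x)=\operatorname{Cov}(\psi\mid X=x).$$
Let $\mathcal P$ consist of all laws with marginal $P_X$ for which $\mathbb E\|\psi\|^2<\infty$ and $\Sigma(X)$ is not almost surely zero.

*Remark 2.1.* The candidates can be selected from AI-generated outputs if the generator has full support and $Y$ has a conditional density. Indeed, our method asks finitely many questions, and almost surely no outcome lies on a queried hyperplane. The nearest generated pairs therefore give the same answers with probability tending to one as the number of generations grows.

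### 2.2 Adaptive Strategies

A *strategy* $\mathcal A$ specifies, for each integer budget $B$, a sequence of actions of total cost at most $B$ and an estimator $\hat\theta_B$. Each action may depend on all covariates, all earlier answers and independent randomness. The asymptotic variance per unit of budget is
$$\mathcal V(\mathcal A,P)=\lim_{L\to\infty}\limsup_{B\to\infty}\ \mathbb E_P\min\{B\|\hat\theta_B-\theta(P)\|^2,\ L\}.$$
For reference, labels alone with Neyman allocation give $\rho\,\big(\mathbb E\sqrt{\operatorname{tr}\Sigma(X)}\big)^2$.

## 3 Method

Our method, SPLIT (Spectral Preference–Label Inference by Thresholding), has two steps:

1. Estimate $m$ and $\Sigma$ from a small pilot that uses only preferences.
2. Divide each residual $\psi-\hat m$ into two linear parts, and estimate one from labels and the other from preferences.

Section 3.1 gives the division, Section 3.2 the preference-based estimator, and Section 3.3 the full procedure.

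### 3.1 The Allocation Rule

Define
$$\mathcal K_\rho(\Sigma)=\min_{u+v=s(\Sigma)}\big\{c_0\|u\|_1+\sqrt\rho\,\|v\|\big\}.\tag{3.1}$$
Here $u$ is the part assigned to preferences and $v$ the part assigned to labels.

**Proposition 3.1.** Let $t=0$ if $\rho\ge\frac\pi2\operatorname{rank}\Sigma$. Otherwise let $t>0$ be the unique solution of
$$\frac\pi2\sum_j\min\{1,s_j^2/t^2\}=\rho .$$
The minimum in (3.1) is attained at $u_j=(s_j-t)_+$ and $v_j=\min\{s_j,t\}$. Moreover, the vector $h_j=c_0s_j/\max\{s_j,t\}$, with $0/0=0$, satisfies
$$\|h\|_\infty^2\le\pi/2,\qquad\|h\|^2\le\rho,\qquad\langle h,s\rangle=\mathcal K_\rho(\Sigma).\tag{3.2}$$

### 3.2 Unbiased Elicitation

**Definition 3.1.** An *$(a,b)$-elicitor in dimension $q$* is a randomized procedure that asks a random number $N$ of halfspace questions about $z\in\mathbb R^q$ and returns $\hat Z$, with two properties. First, $\mathbb E_z\hat Z=z$ for every $z$. Second, for every $\lambda\ge1$ and every random input with $\mathbb E\|Z\|^2\le\lambda$,
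$$\mathbb EN\le a\lambda,\qquad\mathbb E\|\hat Z\|^2\le b\lambda,\qquad\mathbb EN^2\le C(q)\lambda .$$

Running an elicitor on $b$ items replaces one label, at a cost of $ab$. We therefore want $ab$ small.

**Algorithm 1 (scalar elicitor).**

1. Draw $U$ uniformly on $(-\frac12,\frac12)$ and form the grid $\sqrt2\,(U+\mathbb Z)$.
2. Ask whether $z>\sqrt2\,U$. Move along the grid in the indicated direction until the answer changes.
3. Return the midpoint of the cell found to contain $z$.

**Algorithm 2 (vector elicitor).** Put $n=6+\lfloor q/100\rfloor$.

1. To *toss a coin*, draw fresh independent $G\sim\mathcal N(0,I_q)$ and $E_1,E_2\sim\mathrm{Exp}(1)$. Declare heads if $\sqrt{2E_1}\,|\langle G,z\rangle|>2E_2$. This takes two questions.
2. In round $j$, toss until the first tail and let $\xi_j$ count the heads. Stop at the first round $T$ with $\xi_1+\dots+\xi_T<T$, or at $T=n$ if that comes sooner. With $S=\xi_1+\dots+\xi_T$, set
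$$Q=\frac{S(S+2)+(T-1)(S+T)}{3\,T\,(S+2)}.\tag{3.3}$$
3. With probability $1-\min\{Q,1\}$, return $0$. Otherwise draw a uniformly random orthonormal basis $U_1,\dots,U_q$, ask for the $q$ signs, and return
$$\hat Z=\frac{6\max\{Q,1\}}{q\beta_q}\sum_{j=1}^q\operatorname{sign}\langle U_j,z\rangle\,U_j ,$$
where $\beta_q$ is the mean absolute value of one coordinate of $U_1$.

**Theorem 3.1.** Algorithm 1 is a $(\frac94,\frac76)$-elicitor in dimension 1, so $ab=21/8$. Algorithm 2 is an elicitor in dimension $q$ with $a=q/6+18$ and $b=3\pi(1+0.9/n)$. These satisfy $b<11$ and
$$ab\le\frac\pi2\,(q+200).$$

*Remark 3.1.* Multiplying an estimated direction by an estimated norm would inflate the variance by a constant factor unless many questions were spent on the norm. Algorithm 2 instead uses the norm estimate $Q$ as the *probability* of buying the direction. Noise in $Q$ is then harmless as long as $Q\le1$. Formula (3.3) is exactly unbiased for $\|z\|/6$ at every $z$, and it can exceed 1 only if all $n$ rounds are used.

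### 3.3 Algorithms

**Algorithm 3 (one item).** The inputs are a working covariance $\Gamma\succ0$ and a rate $\eta>0$. The unknown residual is $z\in\mathbb R^k$.

1. Work in an eigenbasis of $\Gamma$ and write $\zeta_j=z_j/s_j(\Gamma)$. Take $u,v$ from Proposition 3.1, applied to $\Gamma$.
2. If $u\ne0$, choose Algorithm 1 (with $q=1$) or Algorithm 2 with $q=\lfloor\|u\|_1/\|u\|_\infty\rfloor$, whichever has the smaller $ab/q$.
3. With probability $p_L=\eta\|v\|/\sqrt\rho$, buy the label and return $\tilde Z=(v_j\zeta_j)_j/p_L$.
4. On a disjoint event of probability $p_P=\eta\|u\|_1\sqrt{b/(aq)}$, draw a set $J$ of $q$ coordinates with $\mathbb P(j\in J)=qu_j/\|u\|_1$. Run the elicitor on $\zeta_J/\sqrt q$. Return its output multiplied by $\|u\|_1/(p_P\sqrt q)$, with zeros outside $J$.
5. Otherwise return $\tilde Z=0$.

To draw $J$, place intervals of lengths $qu_j/\|u\|_1\le1$ end to end on $[0,q)$, and keep those hit by a uniform shift of the integers. Now define
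$$F(\Gamma)=\min\big\{1.293\,\mathcal K_\rho(\Gamma),\ \mathcal K_\rho(\Gamma)+100c_0\|\Gamma\|^{1/2}\big\}.\tag{3.4}$$

**Proposition 3.2.** Suppose $p_L+p_P\le1$, and let $\mathbb E[ZZ^\top]\preceq\lambda\Gamma$ with $\lambda\ge1$. Then Algorithm 3 satisfies $\mathbb E[\tilde Z\mid Z]=Z$ and, with $C_1=C(k)$,
$$\mathbb E[\mathrm{cost}]\le\lambda\eta F(\Gamma),\qquad\mathbb E\|\tilde Z\|^2\le\frac{\lambda F(\Gamma)}\eta,\qquad\mathbb E[\mathrm{cost}^2]\le C_1\lambda\eta F(\Gamma).\tag{3.5}$$

**Algorithm 4 (SPLIT).** The inputs are the budget $B$ and a constant $\varepsilon\in(0,1)$.

1. On $n_0=\lceil B^{1/4}\rceil$ items, locate each coordinate of $\psi$ by bisection of $[-n_0,n_0]$, to resolution $1/n_0$. Let $\hat m(x)$ and $\hat\Sigma(x)$ be the mean and covariance of these values over the $\lceil\sqrt{n_0}\rceil$ nearest neighbours of $x$.
2. Set $\hat\nu=\mathbb E_X\|\hat\Sigma(X)\|^{1/2}$, and
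$$\Gamma(x)=\hat\Sigma(x)+\varepsilon^2\big(\|\hat\Sigma(x)\|+\hat\nu^2\big)I,\qquad\bar F=\mathbb E_XF(\Gamma(X)).$$
3. Choose $n_1$ so large that $\eta=B/\{(1+\varepsilon)n_1\bar F\}$ gives $p_L+p_P\le1$ at every $x$. This is possible because $\Gamma$ is bounded.
4. On $n_1$ new items, apply Algorithm 3 with $\Gamma(X_i)$ to $Z_i=\psi(X_i,Y_i)-\hat m(X_i)$. Return
$$\hat\theta_B=\mathbb E_X\hat m(X)+\frac1{n_1}\sum_i\tilde Z_i .$$

If $\hat\nu=0$, or if an action would exceed the budget, abort and return $0$.

*Remark 3.2.* Without the abort rule, the estimator is exactly unbiased whatever $\hat m$ and $\Gamma$ are. Poor nuisance estimates affect only its cost and variance.

## 4 Theoretical Analysis

### 4.1 The Minimax Variance

We first bound what any strategy can achieve.

**Theorem 4.1 (Lower bound).** Let Assumption 2.1(a) hold. Fix $\mu(x)$ and $\Omega(x)\succ0$ such that $Y\mid X\sim\mathcal N(\mu(X),\Omega(X))$ defines a law in $\mathcal P$, so that $\Sigma=A\Omega A^\top$. There is a $d\times k$ matrix function $H(x)$ with the following property. For $\vartheta\in\mathbb R^k$, let $P_\vartheta\in\mathcal P$ be obtained by replacing $\mu$ with $\mu+\Omega^{1/2}H\vartheta$. Then every strategy satisfies
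$$\sqrt{\mathcal V(\mathcal A,P_\vartheta)}\ \ge\ \mathbb E\,\mathcal K_\rho(\Sigma(X))\qquad\text{for Lebesgue-almost every }\vartheta .$$

A single strategy nearly attains this Gaussian bound for every distribution.

**Theorem 4.2 (Upper bound).** There is $\varepsilon=\varepsilon(k)$ such that, for all $\rho\in[1,\infty]$ and all $P\in\mathcal P$,
$$\sqrt{\mathcal V(\mathrm{SPLIT},P)}\ \le\ \mathbb E\min\big\{1.3\,\mathcal K_\rho(\Sigma(X)),\ \mathcal K_\rho(\Sigma(X))+126\,\|\Sigma(X)\|^{1/2}\big\}.$$

In the setting of Theorem 4.1, define the minimax variance
$$\mathcal V^*_\rho=\inf_{\mathcal A}\ \sup\{\mathcal V(\mathcal A,P):P\in\mathcal P,\ \operatorname{Cov}(Y\mid X)=\Omega(X)\}.$$

**Corollary 4.1 (Labels or preferences).** With $\Sigma=\Sigma(X)$,
$$\mathbb E\,\mathcal K_\rho(\Sigma)\ \le\ \sqrt{\mathcal V^*_\rho}\ \le\ \mathbb E\min\big\{1.3\,\mathcal K_\rho(\Sigma),\ \mathcal K_\rho(\Sigma)+126\|\Sigma\|^{1/2}\big\}.\tag{4.1}$$
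In each case below, the condition is to hold almost surely on $\{\Sigma\ne0\}$.

1. If $\rho\le\frac\pi2\operatorname{tr}\Sigma/\|\Sigma\|$, then $\mathcal V_\rho^*=\rho(\mathbb E\sqrt{\operatorname{tr}\Sigma})^2$ exactly, and label-only strategies approach this value.
2. If $\rho\ge\frac\pi2\operatorname{rank}\Sigma$, then $\mathcal K_\rho(\Sigma)=c_0\operatorname{tr}\Sigma^{1/2}$, and a strategy with no labels achieves the upper bound in (4.1).
3. If $\rho$ lies strictly between these thresholds, then $\mathcal K_\rho(\Sigma)$ is strictly smaller than both $\sqrt{\rho\operatorname{tr}\Sigma}$ and $c_0\operatorname{tr}\Sigma^{1/2}$ on $\{\Sigma\ne0\}$.

*Remark 4.1.* The two sides of (4.1) have ratio tending to 1 whenever $\mathbb E\mathcal K_\rho(\Sigma)/\mathbb E\|\Sigma\|^{1/2}\to\infty$. In that regime the Gaussian law is least favourable to leading order, although the class contains laws with no moment beyond the second.

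### 4.2 The Exchange Rate

Take $\psi=Y$ with no covariates. Spending the budget on labels gives variance $\rho\operatorname{tr}\operatorname{Cov}(Y)$. The price above which preferences do at least as well for every distribution is therefore
$$\rho_d=\inf_{\mathcal A\text{ label-free}}\ \sup_{P\in\mathcal P}\ \frac{\mathcal V(\mathcal A,P)}{\operatorname{tr}\operatorname{Cov}_P(Y)} .$$

**Theorem 4.3.** For every $d\ge1$,
$$\frac\pi2\,d\ \le\ \rho_d\ \le\ \min\Big\{\frac{21}8\,d,\ \frac\pi2\,(d+200)\Big\},\qquad\text{and}\qquad\rho_1\ge2 .$$
The upper bounds extend to covariates and general $\psi$. For each $\delta>0$ there are label-free strategies $\mathcal A_1,\mathcal A_2$ such that, for all $P\in\mathcal P$,
$$\begin{aligned}\mathcal V(\mathcal A_1,P)&\le(1+\delta)\,\tfrac{21}8\,\big(\mathbb E\operatorname{tr}\Sigma(X)^{1/2}\big)^2,\\ \mathcal V(\mathcal A_2,P)&\le(1+\delta)\,\tfrac\pi2(k+200)\,\big(\mathbb E\sqrt{\operatorname{tr}\Sigma(X)}\big)^2.\end{aligned}\tag{4.2}$$

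*Remark 4.2.* If the outcome or the target is scalar, then $\Sigma(x)$ has rank at most one. By (4.2), a label is then worth at most $21/8$ preferences, whatever the other dimension. Since $\rho_1\ge2>\pi/2$, the formula $\rho_d=\pi d/2$ is false without an additive term.

### 4.3 The Fixed-Pool Case

We return to the setting of Dong et al. (2026), where the pool is fixed and the budget bounds the expected cost per item. Let $V$ be the preference between two pseudo-outcomes contained in $X$. Their design $\alpha$ buys a label with probability $\alpha_1(X)$ and buys only $V$ with probability $\alpha_2(X)$. Let $\psi$ be the influence function of the target, and put $\psi_2=\mathbb E[\psi\mid X,V]$ and $\psi_3=\mathbb E[\psi\mid X]$. By their Proposition 3.1, the efficiency bound of this design has trace
$$\mathcal L(\alpha)=\mathbb E\Big[\|\psi_3\|^2+\frac{\|\psi_2-\psi_3\|^2}{\alpha_1+\alpha_2}+\frac{\|\psi-\psi_2\|^2}{\alpha_1}\Big].$$

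**Theorem 4.4.** Let $\psi$ satisfy Assumption 2.1 with $\operatorname{rank}A(x)\le q$ for all $x$. Take $(a,b)$ from Theorem 3.1 in dimension $q$. Suppose that $\rho\ge b(a+1)$, $0<\alpha_1\le1/b$ and $\mathcal L(\alpha)<\infty$. Then a label-free rule, applied independently to each item, returns $\Psi$ with
$$\mathbb E[\Psi\mid X,Y]=\psi,\qquad\mathbb E\|\Psi\|^2\le\mathcal L(\alpha),\qquad\mathbb E[\mathrm{cost}]\le\mathbb E[\rho\alpha_1+\alpha_2].$$
For $q=1$ it suffices that $\rho\ge91/24$ and $\alpha_1\le6/7$.

*Remark 4.3.* Like $\mathcal L(\alpha)$ itself, this comparison is made at the true nuisance functions. It is consistent with Corollary 4.3 of Dong et al., which proves that labels are necessary in their model. That necessity comes from allowing only one fixed comparison.

## 5 Numerical Examples

The numbers below evaluate the bounds; they are not simulations.

### 5.1 Linear Regression

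For a scalar outcome and regressors $X_0$ contained in $X$, take $\psi=(\mathbb EX_0X_0^\top)^{-1}X_0Y$. The table gives standard errors relative to labels alone with Neyman allocation, at four prices used by Dong et al.

| Label price $\rho$ | 5 | 10 | 20 | 100 |
|---|---|---|---|---|
| Label-free guarantee for every law, $\sqrt{21/(8\rho)}$ | 0.725 | 0.512 | 0.362 | 0.162 |
| Gaussian lower bound, $\sqrt{\pi/(2\rho)}$ | 0.560 | 0.396 | 0.280 | 0.125 |

### 5.2 A Case That Needs Both

Let $\psi=Y$ with no covariates. Suppose $s$ has $100$ entries equal to $1$ and $10^4$ entries equal to $0.1$, and let $\rho=2500\pi$. Then $t=1/7$ and $\mathcal K_\rho=800c_0$, so $1002<\sqrt{\mathcal V_\rho^*}<1129$. Labels alone give $1000c_0\approx1253$. By Theorem 4.1 with $\rho=\infty$, preferences alone give at least $1100c_0>1378$ in the worst case.

## 6 Conclusion and Discussion

When comparisons can be designed, the choice between labels and preferences reduces, up to the error in (4.1), to thresholding a spectrum. A label is worth about $\pi/2$ preferences per dimension, and heavy tails change the total by at most a constant.

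Several questions remain. The constants 126 and 200 are not optimized, and the exact value of $\rho_1\in[2,21/8]$ is open. We kept the noiseless, distance-based preferences of Dong et al. Randomly flipped answers would destroy the convexity used in our lower bound, and we do not know the sharp constant in that case. Finally, targets outside Assumption 2.1 may have exchange rates that depend on more than a covariance.

# Supplementary Appendix

## A Auxiliary Lemmas

**Lemma A.1 (Hargé, 2004).** Let $G'$ have the law $\mathcal N(\mu,I_d)$ conditioned on a convex set of positive measure, and let $G\sim\mathcal N(0,I_d)$. Then $\mathbb Ef(G'-\mathbb EG')\le\mathbb Ef(G)$ for every convex $f:\mathbb R^d\to\mathbb R$.

**Lemma A.2 (Stone, 1977).** Let $(X,R)\in\mathbb R^p\times\mathbb R$ satisfy $\mathbb E|R|^r<\infty$ for some $r\ge1$. Let $\hat f_n$ be the $k_n$-nearest-neighbour average from $n$ independent copies, with tied neighbours sharing their weight equally. If $k_n\to\infty$ and $k_n/n\to0$, then $\mathbb E|\hat f_n(X)-\mathbb E[R\mid X]|^r\to0$.

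**Lemma A.3.** For $G'$ as in Lemma A.1 and any event $\mathcal E$,
$$\mathbb E\big\|\mathbb E[G'\mid\mathbf 1_{\mathcal E}]-\mathbb EG'\big\|^2\le2/\pi .$$

*Proof.* We may assume $p=\mathbb P(\mathcal E)\in(0,1)$. The left side equals $\|w\|^2/\{p(1-p)\}$, where $w=\mathbb E[(G'-\mathbb EG')\mathbf 1_{\mathcal E}]$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and choose $y$ with $1-\Phi(y)=p$. For each unit vector $e$, Lemma A.1 gives
$$\langle e,w\rangle\le\mathbb E(\langle e,G'-\mathbb EG'\rangle-y)_++yp\le\mathbb E(\langle e,G\rangle-y)_++yp=\varphi(y).$$
For independent standard normals $g_1,g_2$,
$$4p(1-p)=1-\mathbb P(|g_1|\le|y|,\ |g_2|\le|y|)\ge\mathbb P(g_1^2+g_2^2>2y^2)=e^{-y^2}.$$
Since $\varphi(y)^2=e^{-y^2}/(2\pi)$, the claim follows. ∎

The next lemma is an almost-everywhere form of the van Trees inequality (Gill and Levit, 1995).

**Lemma A.4.** Let $\Theta\subset\mathbb R^k$ be open, and let $\theta(P_\vartheta)=\theta_0+D\vartheta$ on $\Theta$. Suppose that for each $B$ the transcript of $\mathcal A$ has a positive likelihood $\ell_\vartheta$ that is continuously differentiable in $\vartheta$. Suppose its score has mean zero and $\mathbb E_\vartheta\|\nabla\log\ell_\vartheta\|^2\le\iota B$ for all $\vartheta$. Then $\mathcal V(\mathcal A,P_\vartheta)\ge(\operatorname{tr}D)^2/\iota$ for almost every $\vartheta\in\Theta$.

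*Proof.* Take a $C^1$ density $\varpi$ supported in the unit ball, with $I_0=\int\|\nabla\varpi\|^2/\varpi<\infty$. Fix $M>0$ and a compact set $K\subset\Theta$. Let $\varpi_B$ be $\varpi$ rescaled to radius $M/\sqrt B$. For $\vartheta_0\in K$ and large $B$, give $\vartheta$ the prior density $f=\varpi_B(\cdot-\vartheta_0)$.

Let $\tilde\theta$ be the projection of $\hat\theta_B$ onto the ball of radius $\|D\|M/\sqrt B$ around $\theta(P_{\vartheta_0})$. With $L=4\|D\|^2M^2$, on the support of the prior,
$$B\|\tilde\theta-\theta\|^2\le\min\{B\|\hat\theta_B-\theta\|^2,L\}.$$
Integrating by parts in $\vartheta$, for each transcript, gives $\mathbb E\langle\tilde\theta-\theta,\nabla\log(f\ell_\vartheta)\rangle=\operatorname{tr}D$. Because the score is centred, $\mathbb E\|\nabla\log(f\ell_\vartheta)\|^2\le B(\iota+I_0/M^2)$.

Write $R_B(\vartheta)=\mathbb E_\vartheta\min\{B\|\hat\theta_B-\theta\|^2,L\}$. By Cauchy–Schwarz,
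$$\int R_B(\vartheta)\,\varpi_B(\vartheta-\vartheta_0)\,d\vartheta\ \ge\ \frac{(\operatorname{tr}D)^2}{\iota+I_0/M^2}.$$
Integrate this over $\vartheta_0\in K$. We have $0\le R_B\le L$, and $\mathbf 1_K*\varpi_B\to\mathbf 1_K$ in $L^1$. The reverse Fatou lemma therefore gives
$$\int_K\mathcal V(\mathcal A,P_\vartheta)\,d\vartheta\ \ge\ \limsup_B\int_KR_B\ \ge\ |K|\,\frac{(\operatorname{tr}D)^2}{\iota+I_0/M^2}.$$
Let $M\to\infty$. Since $K$ is arbitrary, the bound holds almost everywhere. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

The function $t\mapsto\sum_j\min\{1,s_j^2/t^2\}$ equals the rank for small $t$, and then decreases strictly and continuously to zero. So $t$ is well defined, and the two inequalities in (3.2) hold. By Hölder's inequality, every decomposition $s=u'+v'$ satisfies
$$\langle h,s\rangle\le c_0\|u'\|_1+\sqrt\rho\,\|v'\|.\tag{B.1}$$
For the stated $u$, we have $h_j=c_0$ whenever $u_j>0$. For the stated $v$, either $v=0$, or $h=c_0v/t$ with $\|h\|^2=\rho$. Hence (B.1) is an equality at $(u,v)$. ∎

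### B.2 Proof of Theorem 3.1

**Algorithm 1.** The position of $z$ within its cell is uniform, so $\hat Z-z$ is uniform on a centred interval of length $\sqrt2$. Thus $\mathbb E_z\hat Z=z$ and $\mathbb E_z\hat Z^2=z^2+\frac16$.

Almost surely $N=2+\lfloor|z/\sqrt2-U|\rfloor$. With $y=|z|/\sqrt2$,
$$\mathbb E_zN=2+(y-\tfrac12)_+\le2+y^2/2=2+z^2/4 .$$
Also $N\le3+|z|$. These bounds give the claim with $(a,b)=(\frac94,\frac76)$.

**Algorithm 2.** Put $r=\|z\|$. If $r=0$, then $T=1$, $S=0$, $N=2$ and $\hat Z=0$, so the output is unbiased and (B.2)–(B.3) below hold. Assume $r>0$.

*Step 1: the coin.* Let $g$ be standard normal. The variable $\sqrt{2E_1}\,g$ has characteristic function $1/(1+y^2)$, so it is standard Laplace. Hence $\sqrt{2E_1}\,|\langle G,z\rangle|$ is exponential with mean $r$, and heads has probability $r/(r+2)$.

The counts $\xi_j$ are therefore i.i.d. geometric, with mean $r/2$ and variance $r(r+2)/4$. Extend the sequence to all $n$ rounds, and let $\bar\xi$ be their average. The stopping rule gives $S\ge T-1$, with equality if $T<n$.

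*Step 2: the ballot identity $3Q=\mathbb E[\xi_1\mid T,S]$.* Condition on $T=\tau+1$ and $S=\ell$, where $\ell\ge\tau$. Read heads as up-steps and tails as down-steps, and drop the last tail. The possible toss sequences are exactly the paths from $0$ with $\ell$ up-steps and $\tau$ down-steps that never go below $0$. They are equally likely.

For $0\le i\le\ell$, a path has $\xi_1\ge i$ when it begins with $i$ up-steps. By reflection at level $-1$, the number of such paths is
$$D_i=\binom{\ell+\tau-i}{\tau}-\binom{\ell+\tau-i}{\ell+1}.$$
In particular, $D_0=\binom{\ell+\tau}\tau\frac{\ell+1-\tau}{\ell+1}$. Summing along the columns of Pascal's triangle,
$$\sum_{i=1}^\ell D_i=\binom{\ell+\tau}{\tau+1}-\binom{\ell+\tau}{\ell+2}=\binom{\ell+\tau}\tau\Big\{\frac\ell{\tau+1}-\frac{\tau(\tau-1)}{(\ell+1)(\ell+2)}\Big\}.$$
Dividing by $D_0$ gives
$$\mathbb E[\xi_1\mid T,S]=\frac{\ell(\ell+1)(\ell+2)-(\tau-1)\tau(\tau+1)}{(\tau+1)(\ell+2)(\ell+1-\tau)}=\frac{\ell(\ell+2)+\tau(\ell+\tau+1)}{(\tau+1)(\ell+2)}=3Q .$$
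Consequently $Q\ge0$ and $\mathbb E_zQ=r/6$.

*Step 3: unbiasedness.* Let $\hat e=(q\beta_q)^{-1}\sum_j\operatorname{sign}\langle U_j,z\rangle U_j$. Rotation invariance gives $\mathbb E_z\hat e=z/r$. Since $\min\{Q,1\}\max\{Q,1\}=Q$, we get $\mathbb E_z\hat Z=6\,\mathbb E_z[Q]\,z/r=z$.

Also $\beta_q\,\mathbb E\|G\|=\sqrt{2/\pi}$ and $\mathbb E\|G\|\le\sqrt q$. Hence $\|\hat e\|^2=1/(q\beta_q^2)\le\pi/2$.

*Step 4: the second moment.* By Step 3,
$$\mathbb E_z\|\hat Z\|^2\le18\pi\,\mathbb E_z[Q\max\{Q,1\}]=3\pi\big(r+6\,\mathbb E_z[Q(Q-1)_+]\big).$$
If $T<n$, then $S=T-1$ and $Q=(T-1)/(T+1)<1$. If $T=n$, then $S+T\le2S+1$ gives $3Q\le\bar\xi+2$. In both cases
$$6Q(Q-1)_+\le\tfrac23(\bar\xi+2)(\bar\xi-1)_+\le\tfrac65(\bar\xi-\tfrac12)^2 .$$
The last step uses the identity $\frac95(y-\frac12)^2-(y+2)(y-1)=\frac45(y-\frac74)^2$.

By Step 1, the right side has mean $\frac3{10}\{(r-1)^2+r(r+2)/n\}$. Since $r+\frac12(r-1)^2=\frac12(1+r^2)$,
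$$\mathbb E_z\|\hat Z\|^2\le3\pi\Big\{\frac{1+r^2}2+\frac{3r(r+2)}{10n}\Big\}.\tag{B.2}$$

*Step 5: the cost.* Wald's identity gives $\mathbb E_zS=\frac r2\mathbb E_zT$. There are $S+T$ tosses, so
$$\mathbb E_zN\le(2+r)\,\mathbb E_zT+qr/6 .$$
From $S\ge T-1$ we obtain $(1-r/2)\,\mathbb E_zT\le1$. Thus $\mathbb E_zT\le6$ when $r\le5/3$.

When $r>5/3$, use $T\le6+q/100$ and $2+r\le\frac{33}4(r-1)^2$. Since $\frac{33}{400}<\frac1{12}$, both cases give
$$\mathbb E_zN\le6(2+r)+\frac q{12}(r-1)^2+\frac{qr}6=12+6r+\frac q{12}(1+r^2).\tag{B.3}$$
Moreover, $N\le2n(\bar\xi+1)+q$, so $\mathbb E_zN^2\le C(q)(1+r^2)$.

*Step 6: conclusion.* If $\mathbb E\|Z\|^2\le\lambda$ with $\lambda\ge1$, then $\mathbb E\|Z\|\le\lambda$. Averaging (B.2) and (B.3) gives the stated $a$ and $b$. Since $n\ge6$, we have $b<11$. Since $n\ge(q+500)/100$,
$$ab=\frac\pi2(q+108)\Big(1+\frac{0.9}n\Big)\le\frac\pi2(q+198).\qquad∎$$

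### B.3 Proof of Proposition 3.2

The hypothesis gives $\mathbb E\zeta_j^2\le\lambda$ for every $j$. So for each $J$, the input $\zeta_J/\sqrt q$ has second moment at most $\lambda$.

Given $Z$, the label branch contributes $v_j\zeta_j$ to the mean of coordinate $j$. The preference branch contributes $\mathbb P(j\in J)\,\|u\|_1\zeta_j/q=u_j\zeta_j$. Their sum is $Z_j$.

Put $\kappa=\sqrt{ab/q}$ and $F_0=\kappa\|u\|_1+\sqrt\rho\,\|v\|$. The branches are disjoint. Omitting any branch of probability zero,
$$\mathbb E[\mathrm{cost}]\le\rho p_L+\lambda ap_P\le\lambda\eta F_0,\qquad\mathbb E\|\tilde Z\|^2\le\frac{\lambda\|v\|^2}{p_L}+\frac{\lambda b\|u\|_1^2}{q\,p_P}=\frac{\lambda F_0}\eta .\tag{B.4}$$
Labels are bought only if $\rho<\pi k/2$. Hence $\mathbb E[\mathrm{cost}^2]\le\rho^2p_L+C(q)\lambda p_P\le C(k)\lambda\eta F_0$.

It remains to show $F_0\le F(\Gamma)$. This is clear if $u=0$, and otherwise $F_0=\mathcal K_\rho(\Gamma)+(\kappa-c_0)\|u\|_1$. Algorithm 1 ensures $\kappa\le\sqrt{21/8}<1.293\,c_0$, which gives the first term of (3.4).

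For $q'=\lfloor\|u\|_1/\|u\|_\infty\rfloor\ge1$, Algorithm 2 ensures
$$\kappa\le c_0\sqrt{1+200/q'}\le c_0\big(1+100/(q'+1)\big).$$
Since $\|u\|_1\le(q'+1)s_1$, this gives the second term. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**Step 1: the submodel.** Apply Proposition 3.1 to $\Sigma(x)$ to obtain $t(x)$ and $h(x)$. Let $f_x(y)=c_0/\max\{\sqrt y,t(x)\}$ for $y>0$, and let $f_x(0)=0$. Define
$$H(x)=\Omega(x)^{1/2}A(x)^\top f_x(\Sigma(x)).$$
The matrix $H^\top H$ has eigenvalues $h_j^2$, and $A\Omega^{1/2}H=\Sigma f_x(\Sigma)$ has eigenvalues $s_jh_j\le c_0s_1$. It follows that $P_\vartheta\in\mathcal P$, and that $\theta(P_\vartheta)=\theta(P_0)+D\vartheta$ with $D=\mathbb E[A\Omega^{1/2}H]$. By (3.2),
$$\|H\|^2\le\pi/2,\qquad\operatorname{tr}H^\top H\le\rho,\qquad\operatorname{tr}D=\mathbb E\,\mathcal K_\rho(\Sigma(X)).$$

**Step 2: the score.** Condition on all covariates and on the strategy's randomness, whose laws do not involve $\vartheta$. Write $Y_i=\mu(X_i)+\Omega(X_i)^{1/2}G_i$. The $G_i\sim\mathcal N(H_i\vartheta,I_d)$ are independent, where $H_i=H(X_i)$.

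There are at most $B$ actions; pad with empty ones if needed. Let $\mathcal F_l$ be generated by the first $l$ answers. Each answer constrains a single $G_i$, either to a halfspace or to a point. So given $\mathcal F_l$ the $G_i$ remain independent. Each is either known or has its Gaussian law conditioned on a convex set, almost surely of positive measure.

On the event that a given finite set of items is queried, the transcript depends only on those items. Its likelihood relative to $\vartheta=0$ is therefore
$$\ell_\vartheta=\prod_i\mathbb E_0\big[\exp\big(\langle H_i\vartheta,G_i\rangle-\tfrac12\|H_i\vartheta\|^2\big)\,\big|\,\mathcal F_B\big].$$
At most $B$ factors differ from 1, and each is positive and smooth. Differentiation gives $\nabla\log\ell_\vartheta=M_B$, where
$$M_l=\sum_iH_i^\top\,\mathbb E_\vartheta[G_i-H_i\vartheta\mid\mathcal F_l],\qquad M_0=0 .$$

**Step 3: information is at most cost.** Action $l$ changes only the term of the queried item, and the increment has conditional mean zero. Its conditional second moment is bounded as follows.

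- For a preference, Lemma A.3 gives the bound $\|H_i\|^2\cdot2/\pi\le1$.
- For a label, Lemma A.1 with $f(y)=\|H_i^\top y\|^2$ gives the bound $\operatorname{tr}H_i^\top H_i\le\rho$.
- For an item already labelled, the increment is zero.

Martingale increments are orthogonal, so $\mathbb E_\vartheta\|M_B\|^2$ is at most the expected total cost, which is at most $B$. Lemma A.4 with $\iota=1$ completes the proof. ∎

### C.2 Proof of Theorem 4.2

We prove a version that also applies to other per-item rules.

**Lemma C.1.** Let $F$ be a function on positive semidefinite matrices with
$$F(0)=0,\qquad F(\Gamma)\ge\|\Gamma\|^{1/2},\qquad|F(\Gamma)-F(\Gamma')|\le C_1\|\Gamma-\Gamma'\|^{1/2}.\tag{C.1}$$
Suppose an unbiased per-item rule is defined whenever $C_1\eta\|\Gamma\|^{1/2}\le1$ and satisfies (3.5). Then Algorithm 4, run with this rule and this $F$, satisfies
$$\sqrt{\mathcal V}\le(1+C\varepsilon)\,\mathbb EF(\Sigma(X))\qquad\text{for all }P\in\mathcal P,$$
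where $C$ depends only on $C_1$.

*Proof.* Put $F^*=\mathbb EF(\Sigma(X))$ and $\nu=\mathbb E\|\Sigma(X)\|^{1/2}$, so that $0<\nu\le F^*<\infty$.

*Step 1: the pilot.* It costs $O(kn_0\log n_0)=o(B)$. With probability at least $1-\mathbb E\|\psi\|^2/n_0$, all pilot values lie in $[-n_0,n_0]^k$. On that event, rounding changes each coordinate by at most $1/n_0$, and each product of two coordinates by at most $(2\|\psi\|+1)/n_0$.

Apply Lemma A.2 with $r=2$ to the coordinates of $\psi$, and with $r=1$ to their products and to $\|\psi\|$. This gives, in probability,
$$\mathbb E_X\|\hat m-m\|^2\to0,\qquad\mathbb E_X\|\hat\Sigma-\Sigma\|\to0,\qquad\hat\nu\to\nu .$$
By (C.1),
$$\hat\nu\le\bar F\le F^*+2C_1\varepsilon\nu+o_P(1).\tag{C.2}$$

*Step 2: the working covariance.* Given the pilot and $X=x$, the residual has second-moment matrix $\tilde\Sigma=\Sigma+(m-\hat m)(m-\hat m)^\top$. Let $e(x)=\|\tilde\Sigma(x)-\hat\Sigma(x)\|$, so that $\mathbb E_Xe\to0$ in probability. Then $\tilde\Sigma(x)\preceq\lambda(x)\Gamma(x)$ with
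$$\lambda(x)=1+\frac{e(x)}{\varepsilon^2(\|\hat\Sigma(x)\|+\hat\nu^2)} .$$
Also $F(\Gamma)\le2C_1(\|\hat\Sigma\|+\hat\nu^2)^{1/2}$. Hence
$$\mathbb E_X[(\lambda-1)F(\Gamma)]\le\frac{2C_1\,\mathbb E_Xe}{\varepsilon^2\hat\nu}=o_P(1).$$
Together with (C.2), this gives $\mathbb E_X[\lambda F(\Gamma)]=\bar F\,(1+o_P(1))$.

*Step 3: budget and risk.* Condition on the pilot and run the main stage without the abort rule. By (3.5), its cost has mean at most
$$n_1\eta\,\mathbb E_X[\lambda F(\Gamma)]=\frac{B\,(1+o_P(1))}{1+\varepsilon},$$
and variance at most $C_1$ times this quantity. By Chebyshev's inequality, the probability of aborting tends to zero.

The unaborted estimator is conditionally unbiased. By (3.5) and (C.2),
$$B\,\mathbb E\big[\|\hat\theta_B-\theta\|^2\mid\text{pilot}\big]\le\frac{B\,\mathbb E_X[\lambda F(\Gamma)]}{n_1\eta}\le(1+\varepsilon)(1+2C_1\varepsilon)^2F^{*2}+o_P(1).$$
The loss in the definition of $\mathcal V$ is truncated at $L$, so events of vanishing probability contribute nothing. This proves the lemma. ∎

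We now check (C.1) for the function (3.4). As a function of $s$, the quantity $\mathcal K_\rho$ is a norm lying between $\|s\|_\infty$ and $c_0\|s\|_1$. Weyl's inequality gives $|s_j(\Gamma)-s_j(\Gamma')|\le\|\Gamma-\Gamma'\|^{1/2}$. So (C.1) holds with a constant depending only on $k$. Also $p_L+p_P\le C(k)\eta\|\Gamma\|^{1/2}$.

By Proposition 3.2, Lemma C.1 applies. Finally, $1.293<1.3$, $100c_0<125.4$ and $F(\Sigma)\le C(k)\|\Sigma\|^{1/2}$. A small enough $\varepsilon(k)$ therefore gives the stated constants. ∎

### C.3 Proof of Corollary 4.1

Theorems 4.1 and 4.2 give (4.1).

In case 1, the vector $\sqrt\rho\,s/\|s\|$ satisfies the two inequalities in (3.2). So (B.1) holds for it, and $\mathcal K_\rho=\sqrt{\rho\operatorname{tr}\Sigma}$. Run Algorithm 3 with $u=0$ and $v=s$. By (B.4) it satisfies (3.5) with $F(\Gamma)=\sqrt{\rho\operatorname{tr}\Gamma}$. Apply Lemma C.1 and let $\varepsilon\to0$.

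In case 2, $t=0$ and $\mathcal K_\rho=\mathcal K_\infty$. Apply Theorem 4.2 with $\rho=\infty$.

In case 3, $\|h\|^2=\rho<c_0^2\operatorname{rank}\Sigma$. So $h_j<c_0$ for some $j$ with $s_j>0$, and $\langle h,s\rangle<c_0\|s\|_1$. Equality in $\langle h,s\rangle\le\sqrt\rho\,\|s\|$ would force $h_1=\sqrt\rho\,s_1/\|s\|>c_0$, contradicting (3.2). ∎

### C.4 Proof of Theorem 4.3

**Upper bounds.** For $\mathcal A_1$, run Algorithm 3 with $u=s$, $v=0$ and the scalar elicitor. By (B.4), it satisfies (3.5) with $F(\Gamma)=\sqrt{21/8}\,\operatorname{tr}\Gamma^{1/2}$.

For $\mathcal A_2$, take Algorithm 2 with $q=k$. With probability $p=\eta\sqrt{b\operatorname{tr}\Gamma/a}$, run it on $z/\sqrt{\operatorname{tr}\Gamma}$ and multiply its output by $\sqrt{\operatorname{tr}\Gamma}/p$. Otherwise return zero. This rule is unbiased. Its expected cost is at most $\lambda ap$, and its second moment is at most $\lambda b\operatorname{tr}\Gamma/p$. So (3.5) holds with $F(\Gamma)=\sqrt{ab\operatorname{tr}\Gamma}$.

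Both functions satisfy (C.1), and Lemma C.1 gives (4.2). The upper bounds on $\rho_d$ follow from $\|s\|_1^2\le d\|s\|^2$ on letting $\delta\to0$.

**The bound $\rho_d\ge\pi d/2$.** Theorem 4.1 with $\rho=\infty$ and $\Omega=I_d$ gives $\mathcal V\ge\frac\pi2d^2$, while $\operatorname{tr}\operatorname{Cov}(Y)=d$.

**The bound $\rho_1\ge2$.** Fix a small $\delta>0$. For $|\vartheta|<\delta^2$, let $Y$ take the values $-1,0,1$ with probabilities $\delta-\vartheta$, $1-2\delta$ and $\delta+\vartheta$. Then $\theta=2\vartheta$ and $\operatorname{Var}Y\le2\delta$.

Given the past, each informative answer is, up to relabelling, a Bernoulli variable with parameter
$$p(\vartheta)=\delta\pm\vartheta\qquad\text{or}\qquad p(\vartheta)=\frac{\delta\pm\vartheta}{1-\delta\pm\vartheta}.$$
Its Fisher information is $p'^2/\{p(1-p)\}=(1+O(\delta))/\delta$, uniformly in $\vartheta$. The conditional scores are martingale differences, so Lemma A.4 applies with $D=2$ and $\iota=(1+O(\delta))/\delta$. Hence $\mathcal V/\operatorname{Var}Y\ge2-O(\delta)$ for almost every $\vartheta$. Let $\delta\to0$. ∎

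### C.5 Proof of Theorem 4.4

Put
$$\alpha'=b\alpha_1\le1,\qquad\gamma'=\max\{\alpha_1+\alpha_2,\ \alpha'\},\qquad\sigma^2=\frac{\mathbb E[\|\psi-\psi_2\|^2/\alpha_1]}{\mathbb E\alpha_1}.$$
Draw $U$ uniformly on $(0,1)$. Buy $V$ if $U\le\gamma'$. If also $U\le\alpha'$, run the elicitor on $Z=(\psi-\psi_2)/(\sigma\alpha_1)$. This vector lies in the range of $A(X)$, which we embed isometrically in $\mathbb R^q$. Return
$$\Psi=\psi_3+\frac{\mathbf 1\{U\le\gamma'\}}{\gamma'}(\psi_2-\psi_3)+\mathbf 1\{U\le\alpha'\}\,\frac\sigma b\,\hat Z .$$
If $\sigma=0$, omit the elicitor and the last term.

Given $(X,Y)$, the three terms have means $\psi_3$, $\psi_2-\psi_3$ and $\psi-\psi_2$. So $\Psi$ is unbiased. The third term is centred given $(X,V,U)$, and the second is centred given $(X,U)$. Hence the terms are orthogonal.

The event $\{U\le\alpha'\}$ has probability $b\,\mathbb E\alpha_1$, and conditionally on it $\mathbb E\|Z\|^2=1$. The third term therefore has second moment at most
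$$b\,\mathbb E\alpha_1\cdot\frac{\sigma^2}{b^2}\cdot b=\mathbb E\big[\|\psi-\psi_2\|^2/\alpha_1\big].$$
Since $\gamma'\ge\alpha_1+\alpha_2$, we obtain $\mathbb E\|\Psi\|^2\le\mathcal L(\alpha)$.

Finally, $b\ge1$ gives $\gamma'\le\alpha_2+b\alpha_1$. The expected cost is thus at most
$$\mathbb E\gamma'+ab\,\mathbb E\alpha_1\le\mathbb E\alpha_2+b(a+1)\,\mathbb E\alpha_1\le\mathbb E[\rho\alpha_1+\alpha_2].$$
For $q=1$, Algorithm 1 gives $b(a+1)=91/24$ and $1/b=6/7$. ∎
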